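# Guaranteed enclosures of the optimal transport cost on the unit interval: undecidability, PSPACE-completeness and an order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Kantorovitch's problem between two uniform measures on $[0,1]$. For polynomial costs with integer coefficients and a fixed, sufficiently large degree, we prove that it is undecidable whether the optimum is zero, and that enclosing the optimum to $n$ digits is PSPACE-complete. For costs in the unit ball of $C^k$, $k\ge2$, we give a deterministic method that returns an enclosure of width $\varepsilon$ in time $\varepsilon^{-1/2-1/k-o(1)}$. However large $k$ is, an exponent below $1/3$ would refute the Strong Exponential Time Hypothesis, and a deterministic method with exponent below $1/2$ would prove that NEXP has no polynomial-size formulas. The hardness proofs use flows in networks whose nodes are intervals.

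**Keywords** Optimal Transportation · Guaranteed enclosures · Doubly stochastic measures · Undecidability · Computational complexity

## 1 Introduction

The mass transportation problem goes back to Monge and owes its linear programming form to Kantorovitch. Its simplest continuous instance moves the uniform measure of $[0,1]$ onto itself:

$$\mathcal T(c)=\min_{\pi\in\Gamma}\int_{[0,1]^2}c(x,y)\,d\pi(x,y).\tag{1}$$

Here $\Gamma$ is the set of *plans*, that is, of probability measures on the square with uniform marginals. If $\partial_x\partial_yc$ has constant sign, a monotone map is optimal and (1) is an ordinary integral.

Numerical methods for other costs were given by Anderson and Philpott [2] and by Dubuc and Kagabo [6]. Delanoue, Lhommeau and Lucidarme [5] used Interval Arithmetic to compute an *enclosure*, an interval guaranteed to contain the optimum. They contrasted their spatial scheme with Lasserre's spectral scheme for polynomial costs [14]. With a Lipschitz inclusion function, their regular paving reaches width $\varepsilon$ with $O(\varepsilon^{-2})$ variables.

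A polynomial of fixed degree can be integrated or minimized over the square to $n$ digits in time polynomial in $n$. One may therefore hope for a scheme that does the same for (1), or at least for schemes of arbitrarily high order when $c$ is smooth. Our main contribution is to show that, under standard complexity assumptions, neither exists.

- There is a degree $D$ such that, for integer polynomial costs of degree at most $D$, the equality $\mathcal T(c)=0$ is undecidable, and enclosing $\mathcal T(c)$ to $n$ digits is PSPACE-complete (Section 3).
- Say that a deterministic method has order $q$ if it reaches width $\varepsilon$ in time about $\varepsilon^{-1/q}$. On the unit ball of $C^k$, for any $k$, order $q>3$ contradicts the Strong Exponential Time Hypothesis. Order $q>2$ implies a circuit lower bound that is a long-standing open problem (Section 4).
- Every order $q<2$ is attained on that ball when $k$ is large, with no sign condition on $\partial_x\partial_yc$ (Section 5).

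The main idea is as follows. A plan of zero cost lives on the zero set of $c$, and can be viewed as a flow in a finite network of intervals. A real number can hold the tape of a Turing machine, and affine maps can write on it and move the head. The difficulty is to *read* the tape. This is a periodic operation, whereas an algebraic curve has finitely many pieces. We let the marginal constraints do the reading: they force a background flow that fills an arc exactly where the scanned symbol is the wrong one. This tool is presented in Section 2.

The closest hardness results are those of Taşkesen, Shafieezadeh-Abadeh, Kuhn and Natarajan [20,21], who prove #P-hardness of optimal transport when the dimension is part of the input. Hardness is also known for smooth differential equations [12]. There the computation is built into the data, and the hardness disappears for analytic data. Encoding a tape by digits is due to Moore [16], and Koiran and Moore [13] simulate machines in one dimension using trigonometric functions. The question of which curves carry a plan was studied by Seethoff and Shiflett [19].

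On the algorithmic side, coarse-to-fine use of dual potentials appears in [18,15]. Jacobs and Phillips [10] combine a midpoint discretization with fast flow algorithms for the quadratic cost. Section 5 uses these ideas.

We know of no earlier undecidability or hardness result for transportation on the line with a polynomial cost.

## 2 Interval networks

Subsection 2.1 turns a network into a transportation problem with uniform marginals. It is a continuous version of classical constructions for finite networks [8]. Subsection 2.2 shows how to close an arc on a prescribed set. We write $|A|$ for Lebesgue measure.

### 2.1 Flows and obstructions

**Definition 1** A *network* has finitely many nodes and arcs.

- A node $v$ has an interval $J_v$ and an integrable *supply* $s_v$ on it, with $\sum_v\int s_v=0$.
- An arc $e$ from $v$ to $v'$ has an interval $J_e\subset J_v$, an increasing affine map $g_e:J_e\to J_{v'}$, and an integrable *capacity* $\kappa_e>0$ on $J_e$.

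All these intervals have the form $[a,a')$ with $a'\le\infty$.

Let $X$ be the disjoint union of the $J_e$, with the measure $\mu$ of density $\kappa_e$. Let $Y$ be the disjoint union of the $J_v$, with the signed measure $s$ of density $s_v$. The tail and head maps from $X$ to $Y$ are $\alpha(e,t)=(v,t)$ and $\beta(e,t)=(v',g_e(t))$.

A *flow* is a measure $0\le f\le\mu$ with $\alpha_*f-\beta_*f=s$. The *excess* of a Borel set $C\subset Y$ is

$$\operatorname{exc}(C)=s(C)-\mu\{\alpha\in C,\ \beta\notin C\}.$$

Let $k_v(t)$ be the total capacity of the arcs with tail $(v,t)$. Choose integrable *weights* $\omega_v>|s_v|+k_v$. At each node add a *padding arc* from $v$ to $v$, with the identity map and capacity $\omega_v+s_v-k_v$. This changes neither the existence of a flow nor any excess.

After padding, $\nu=\alpha_*\mu-s$ has density $\omega_v$, and has the same total mass $m$ as $\mu$. Order the arcs and the nodes. The distribution functions of $\mu$ and $\nu$ are then bijections $F:X\to[0,m)$ and $G:Y\to[0,m)$, which send these measures to Lebesgue measure. The *trace* of the network is

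$$\Sigma=\{(F(\xi),G(\alpha\xi)):\xi\in X\}\cup\{(F(\xi),G(\beta\xi)):\xi\in X\}.$$

**Proposition 1**

*(a) If the network has a flow, then $\Sigma$ carries a measure whose two marginals are Lebesgue measure on $[0,m)$.*

*(b) For a Borel set $C\subset Y$, the sets $A=F(\alpha^{-1}C\cap\beta^{-1}C)$ and $B=G(Y\setminus C)$ satisfy*

$$(A\times B)\cap\Sigma=\emptyset,\qquad |A|+|B|=m+\operatorname{exc}(C).$$

*If there are $r$ arcs after padding, and $C$ consists of at most $K\ge1$ intervals on each node, then $A$ and $B$ are unions of at most $2rK$ intervals.*

*Proof* For (a), take $(F,G\alpha)_*(\mu-f)+(F,G\beta)_*f$. Its marginals are $F_*\mu$ and $G_*\nu$.

For (b), disjointness follows from the injectivity of $F$ and $G$. The number of intervals follows from the monotonicity of all the maps. Finally,

$$|A|+|B|-m=\mu\{\alpha\in C,\beta\in C\}-\nu(C)=\operatorname{exc}(C).\qquad\square$$

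**Definition 2** A $(K,\eta)$-*obstruction* for $Z\subset[0,1]^2$, with $\eta>0$, is a pair $A,B\subset[0,1]$, each a union of at most $K$ intervals, such that $(A\times B)\cap Z=\emptyset$ and $|A|+|B|\ge1+\eta$.

**Proposition 2** *Given such an obstruction, every plan gives mass at least $\eta/2$ to the set of points of $A\times B$ at distance at least $\eta/(8K)$ from $Z$.*

*Proof* Remove a length $\eta/(8K)$ from both ends of each interval, obtaining $A'$ and $B'$. The points of $A'\times B'$ are at the required distance, and

$$\pi(A'\times B')\ge|A'|+|B'|-1\ge\eta/2.\qquad\square$$

### 2.2 Gates

In a *gated network*, each arc has a Borel set $\Pi_e\subset J_e$, its *gate*, outside which flows must vanish. A set $C\subset Y$ is *stable* if $\alpha(e,t)\in C$ and $t\in\Pi_e$ imply $\beta(e,t)\in C$.

**Definition 3** A *feeder* for an arc with data $(J,\kappa,\Pi)$ is a finite family of nodes and ungated arcs, whose supplies need not sum to zero. It has an output node $i$ on $J$, with no supply and no outgoing arc. Its points are divided into *wet* and *dry* ones so that:

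1. the two ends of every arc point are of the same kind, and dry points have zero supply;
2. the wet points of $i$ are those of $J\setminus\Pi$;
3. filling all wet arc points to capacity, and leaving the dry ones empty, balances the supply at every node except $i$, and delivers $\kappa\mathbf 1_{J\setminus\Pi}$ to $i$.

*Example 1 (Periodic gates)* Let $J=[t_0,\infty)$, let $\Pi$ have period $M$, and let $\rho>0$ be integrable and strictly decreasing. Take

$$\kappa(t)=\rho(t)-\rho(t+M).$$

The feeder has two nodes $p$ and $i$ on $J$, both wet outside $\Pi$. It has an arc $t\mapsto t+M$ from $p$ to $p$, of capacity $\rho(t+M)$, and an identity arc from $p$ to $i$, of capacity $\kappa$. The supply of $p$ is $\rho$ on $[t_0,t_0+M)\setminus\Pi$ and zero elsewhere. Each wet point $t$ of $p$ receives $\rho(t)$ and emits $\rho(t+M)+\kappa(t)=\rho(t)$.

*Example 2 (Digit gates)* Let $J=[0,1)$ and $\kappa=1$. Let $\Pi$ be the set of numbers whose $j$-th digit in base $b$ lies in a set $\mathcal D$. The feeder has nodes $p_1,\dots,p_j,i$ on $[0,1)$.

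From $p_l$ to $p_{l+1}$ there are $b$ arcs $t\mapsto(a+t)/b$, $0\le a<b$, each of capacity $1/b$. An identity arc of capacity $1$ joins $p_j$ to $i$. The point $(p_l,t)$ is wet if the $l$-th digit of $t$ is not in $\mathcal D$. The supply is $1$ on the wet points of $p_1$ and zero elsewhere.

Suppose that every arc of a gated network has a feeder. The *expansion* of the network replaces each arc $e$ from $v$ to $v'$ by the following ungated parts.

- Its feeder.
- A *drain*, which is a mirror copy of the feeder. Arcs are reversed, capacities are pushed forward by the arc maps, and supplies change sign. The copy of $i$ is called $o$.
- Three arcs $v\to i\to o\to v'$ on $J_e$, each of capacity $\kappa_e$. The first two have the identity map and the last has the map $g_e$.

Given a stable set $C$, put $E_e=\{t\in J_e:(v,t)\in C\}$. Define $\widehat C$ by adding to $C$, for each $e$:

- the points $(i,t)$ with $t\in E_e$;
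- all feeder points from which some $(i,t)$ with $t\in E_e\setminus\Pi_e$ can be reached;
- the points $(o,t)$ with $t\in E_e\cap\Pi_e$, and all drain points reachable from them.

**Proposition 3** *If the gated network has a flow, so does its expansion. If $C$ is stable, then $\operatorname{exc}(\widehat C)=s(C)$.*

*Proof* Let $f_0$ fill the wet arc points of all feeders and drains, as well as each arc $i\to o$ outside $\Pi_e$, and vanish elsewhere. Then $\alpha_*f_0-\beta_*f_0$ equals the supply of the new nodes. A gated flow can be routed through the arcs $v\to i\to o\to v'$ and added to $f_0$, since the two use disjoint parts of $i\to o$. This proves the first assertion.

An arc point that leaves $\widehat C$ is either a wet point of a feeder arc or a point of $i\to o$ outside $\Pi_e$. In both cases $f_0$ fills it.

Conversely, no arc point used by $f_0$ enters $\widehat C$. Indeed, the wet part of $\widehat C$ in a feeder contains all its predecessors in that feeder, and $\widehat C$ contains no wet point of a drain.

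The capacity leaving $\widehat C$ is therefore $(\alpha_*f_0-\beta_*f_0)(\widehat C)$, which is the supply of $\widehat C\setminus C$. Subtracting it from the supply of $\widehat C$ leaves $s(C)$. □

## 3 Polynomial costs

This section contains the main theorem. It is proved in Subsection 3.1, and its consequences are drawn in Subsection 3.2. We need one elementary curve.

*Example 3 (Lens)* The real curve $(y-x)^2=x^3(1-x)^3$ lies in $[0,1]^2$. It consists of the graphs of the two increasing bijections $h_\pm(x)=x\pm(x(1-x))^{3/2}$ of $[0,1]$.

Choose $y$ uniformly, choose a sign by a fair coin, and put $x=h_\pm^{-1}(y)$. The distribution function of $x$ is $(h_++h_-)/2$, so $x$ is uniform. By scaling, every closed square with sides parallel to the axes contains an entire real algebraic curve, its *lens*, that couples the Lebesgue measures of its sides.

### 3.1 Simulation of a Turing machine

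**Theorem 1 (Universality)** *Let $\mathcal U$ be a deterministic Turing machine with one semi-infinite tape. There are an integer $D$ and a polynomial-time algorithm that maps each nonempty binary word $w$ to a polynomial $P_w\in\mathbb Z[x,y]$ with the following properties. The cost $c_w=P_w^2$ has degree at most $D$ and coefficients of at most $D|w|$ bits, and:*

*(a) if $\mathcal U$ does not halt on $w$, then $\mathcal T(c_w)=0$;*

*(b) if $\mathcal U$ halts on $w$ within $S\ge|w|$ tape cells, then $\mathcal T(c_w)\ge2^{-DS}$.*

*Proof* All constants depend only on $\mathcal U$. The first part builds a gated network and the second studies its flows. The third completes its trace to an algebraic curve, and the fourth estimates the cost.

**First part: the network.** Let $\mathcal V$ be the following deterministic machine, with alphabet $\{0,\dots,b-1\}$. Two markers $\vdash$ and $\dashv$, a blank $\sqcup$ and the two bits are coded by nonzero digits. The machine starts on cell $0$, which will always contain $\vdash$.

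It first checks that cells $0,1,2,\dots$ begin with $\vdash$, a binary word, one or more blanks, and $\dashv$. At the first violation it returns to cell $0$ and accepts.

If the check succeeds, it simulates $\mathcal U$ on that word between the markers. It keeps the original contents and a step counter on separate tracks. If $\mathcal U$ halts in this space, $\mathcal V$ rejects. If $\mathcal U$ runs out of space, or the counter shows that it cycles, $\mathcal V$ restores the tape, returns to cell $0$ and accepts.

We view $t\ge0$ as a tape whose cell $j$ holds the digit of weight $b^j$. When the head is on cell $j$, the configuration is represented by $b^{-j}$ times the tape. In a configuration $t$, the scanned symbol is thus $\lfloor t\rfloor\bmod b$. Put

$$\rho(t)=(t+3b)^{-2},\qquad\kappa_M(t)=\rho(t)-\rho(t+M),\qquad\sigma(t)=\big(b(t+3b)\big)^{-4}.$$

The nodes are a source and the states of $\mathcal V$, each on $[0,\infty)$. The source has supply $\sigma$, the accepting state has supply $-\sigma$, and the others have none. The arcs are as follows.

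- An instruction that reads $a$, writes $a'$ and moves the head by $\pm1$ gives an arc between the corresponding states. Its interval is $[a,\infty)$, its map is $t\mapsto b^{\mp1}(t+a'-a)$, its capacity is $\kappa_b$, and its gate is $\{\lfloor t\rfloor\equiv a\bmod b\}$.
- Let $\Pi_w$ be the set of tapes beginning with $\vdash w\,\sqcup$. It is a unit interval repeated with period $M=b^{|w|+2}$. Two identity arcs of capacity $\kappa_M$ leave the source. One goes to the initial state and has gate $\Pi_w$. The other goes to the accepting state and has the complementary gate.

No arc leaves the accepting or the rejecting state.

Expand this network using Example 1. The numbers of nodes, arcs and breakpoints of the data are bounded independently of $w$. All capacities and absolute supplies are at most $(1+t)^{-2}$. We may therefore pad with $\omega_v(t)=\lambda(1+t)^{-2}$, for a constant integer $\lambda$.

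**Second part: flows and excess.** Suppose that $\mathcal U$ does not halt on $w$. From each source point $t$, the gates allow exactly one path. It is finite, and it ends at the point $t$ of the accepting node. Send the supply along these paths.

We check the capacities. For $0\le t'\le bt$ and any $M\ge1$,

$$\kappa_M(t')\ge2(t'+3b+1)^{-3}\ge\big(b(t+3b)\big)^{-3}\ge\max(1,bt)\,\sigma(t).\tag{2}$$

This settles the arcs leaving the source.

If $t\in\Pi_w$, then $b^{L-1}\le t<b^L$ for some $L\ge1$. Cell $L$ contains $0$, so the head stays in cells $0,\dots,L$, and only cells below $L$ are changed. Every configuration $t'$ of the run therefore satisfies $t'<bt$. On each unit interval with integer endpoints, $t'$ is an affine function of $t$ with slope at least $b^{-L}\ge1/(bt)$. The density carried to $t'$ is thus at most $bt\,\sigma(t)$.

Two different paths never meet, because they would then have the same endpoint. No path repeats a point, because each one terminates. By (2) we have a gated flow, and by Proposition 3 a flow of the expansion.

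Suppose now that $\mathcal U$ halts within $S$ cells. Let $N=2^{O(S)}$ be the integer whose digits spell $\vdash w\,\sqcup^{S}\dashv$. Let $C$ be the set of points visited from the source interval $[N,N+1)$. These runs reject, so $C$ is stable and misses the accepting node. Hence

$$\operatorname{exc}(\widehat C)=\int_N^{N+1}\sigma(t)\,dt\ge2^{-O(S)}.\tag{3}$$

The set $C$ consists of $2^{O(S)}$ intervals contained in $[0,2^{O(S)}]$. The gates have integer endpoints. The points added in feeders and drains arise by translating to the left by multiples of the period. Thus $\widehat C$ also consists of $2^{O(S)}$ intervals.

**Third part: the algebraic curve.** Cut each node at the breakpoints of its supply, and at the left ends of the intervals $J_e$ and $g_e(J_e)$ that lie in it. Let $V_1,\dots,V_q$ be the images of these pieces under $G$. Let $I_1,\dots,I_r$ be the images of the arcs under $F$.

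On a piece that starts at $t_j$,

$$y-\min V_j=\frac{\lambda}{1+t_j}-\frac{\lambda}{1+t},\tag{4}$$

so $t$ is a rational function of $y$. The formulas for all capacities have rational primitives. The part of $\Sigma$ with $y\in V_j$ is therefore a union of boundedly many graphs $x=R(y)$. Each $R$ is a rational function that maps $V_j$ into some $I_e$.

An algebraic curve containing such a piece contains the whole graph of $R$, so we must control $R$ far from $V_j$. If $|y-\min V_j|\ge3\lambda$, then (4) gives $|t+1|\le1/2$.

For an arc that is not a padding arc, with $J_e=[t_0,\infty)$, put $\tau=t$ if the graph comes from $\alpha$, and $\tau=g_e^{-1}(t)$ if it comes from $\beta$. Since $t<0$, we have $\tau<t_0$. There are two cases.

- The capacity is $\rho(\cdot+M)$, and $\tau+M\ge-3/2$.
- The capacity is $\rho$ or some $\kappa_M$, and $\tau\ge1-5b/2$.

In both cases the formula for $\kappa_e$ is positive on $[\tau,\infty)$, with integral at most $1$. Hence $R(y)-\min I_e=\int_{t_0}^{\tau}\kappa_e$ lies in $[-1,0)$.

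For a padding arc, the primitive of $\omega_v$ is $y$ up to a constant, and the primitives of the other terms are bounded for $|t+1|\le1/2$.

So there is a constant integer $H$, larger than the lengths of all $I_e$ and $V_j$, such that $|y-\min V_j|\ge H$ implies

$$\begin{cases}|R(y)-\min I_e-(y-\min V_j)|\le H&\text{for a padding arc},\\ -H\le R(y)-\min I_e<0&\text{for any other arc}.\end{cases}\tag{5}$$

Put $Q=4H$ and $\Lambda=(r+1)(q+1)Q$. Translate $V_j$ so that it starts at $jQ$, and $I_e$ so that it starts at $e(q+1)Q$. Translate the graphs and $\Sigma$ accordingly, and put $I=\bigcup I_e$ and $V=\bigcup V_j$. We claim:

$$\text{if $(x,y)$ is on a complete graph and } y\in V\cup(-\infty,-\Lambda],\text{ then } x<\Lambda,\text{ and } x\in I\Rightarrow(x,y)\in\Sigma.\tag{6}$$

This is clear if $y$ lies in the piece $V_j$ that defines the graph. Otherwise (5) applies, and there are three cases.

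- For an arc other than a padding arc, $x$ falls in the gap just to the left of $I_e$.
- For a padding arc and $y\le-\Lambda$, we get $x<0$.
- For a padding arc and $y\in V_{j'}$ with $j'\ne j$, the point $x$ is within $2H$ of $(e(q+1)+j'-j)Q$. This multiple of $Q$ is less than $\Lambda$ and is not a multiple of $(q+1)Q$. So $x<\Lambda$ and $x\notin I$.

This proves (6).

We work in the square $[0,3\Lambda]\times[-2\Lambda,\Lambda]$. Divide the unused parts of its sides into

$$I'=[\Lambda+m,3\Lambda],\quad V'=[-\Lambda,\Lambda]\setminus V,\qquad I''=[0,\Lambda+m]\setminus I,\quad V''=[-2\Lambda,-\Lambda].$$

We have $|I'|=|V'|=2\Lambda-m$ and $|I''|=|V''|=\Lambda$. Cut $I'$ into intervals with the lengths of the components of $V'$, and put a lens in each resulting square. Do the same with $V''$ and the components of $I''$.

Let $Z$ be the union of the complete graphs and the lenses. A graph $x=R_1(y)/R_2(y)$, in lowest terms, is the zero set of $xR_2(y)-R_1(y)$. Multiply the equations of all these curves, map the square affinely onto $[0,1]^2$, and clear denominators. This defines $P_w$. It is obtained by boundedly many operations on rational numbers of $O(|w|)$ bits. The claims on the degree, the coefficients and the running time follow.

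**Fourth part: the optimal cost.** If $\mathcal U$ does not halt, Proposition 1(a) and Example 3 give a plan carried by $\{P_w=0\}$. This proves (a).

If $\mathcal U$ halts, let $A\subset I$ and $B\subset V$ be the translated sets that Proposition 1(b) associates with $\widehat C$. The product of the interiors of $A\cup I'$ and $B\cup V''$ misses the graphs by (6), and misses the lenses by construction. The lengths of these two sets add up to $3\Lambda+\operatorname{exc}(\widehat C)$.

After rescaling, (3) gives a $(2^{O(S)},2^{-O(S)})$-obstruction for $Z_w=\{P_w=0\}\cap[0,1]^2$. By Proposition 2, there is a power of two $\delta\ge2^{-O(S)}$ such that

$$\mathcal T(c_w)\ge2^{-O(S)}\theta,\qquad\theta=\min\{c_w(z):z\in[0,1]^2,\ \operatorname{dist}(z,Z_w)\ge\delta\}>0.$$

The number $\theta$ is defined from $\delta$ and the coefficients of $c_w$ by a first-order formula over the reals that does not depend on $w$. By quantifier elimination [3], it is a root of a nonzero integer polynomial of bounded degree whose coefficients have $O(S)$ bits. Cauchy's bound on roots gives $\theta\ge2^{-O(S)}$. This proves (b). □

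### 3.2 Consequences

**Corollary 1 (Undecidability)** *There is an integer $D$ such that no algorithm decides whether $\mathcal T(c)=0$ for $c\in\mathbb Z[x,y]$ of degree at most $D$. Nor does any algorithm decide, for $P\in\mathbb Z[x,y]$ of degree at most $D$, whether there are uniform random variables $U,V$ on $[0,1]$ with $P(U,V)=0$ almost surely.*

*Proof* Apply Theorem 1 to a universal machine. Since the minimum in (1) is attained, $U$ and $V$ exist exactly when $\mathcal T(P^2)=0$. □

*Remark 1* By Tarski's theorem, the set of moments of degree at most $D$ of plans is therefore not semi-algebraic over the real algebraic numbers. In particular, no semidefinite program with algebraic coefficients describes it exactly.

**Corollary 2 (PSPACE-completeness)** *For every sufficiently large $D$, the following problem is PSPACE-hard and solvable in polynomial space: given $c\in\mathbb Z[x,y]$ of degree at most $D$, and $n$ in unary, compute an enclosure of $\mathcal T(c)$ of width at most $2^{-n}$.*

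*Proof* For hardness, apply Theorem 1 to a machine that halts in polynomial space on true quantified Boolean formulas and loops on all other words. An enclosure of width $2^{-DS-1}$ separates cases (a) and (b).

For the upper bound, replace $c$ by rounded values on a regular grid. This gives an assignment problem whose size and weights are singly exponential in the input length. Each weight is computable in polynomial time. Subtracting the weights from a large constant turns it into a maximum-weight matching problem with positive integer weights $a_{uv}\le W$.

By [11], the maximum weight equals the maximum size of a matching in the graph with $W$ copies of each vertex, where $u^i$ and $v^j$ are adjacent when $i+j=a_{uv}+1$. Adding dummy vertices reduces the computation of this size to tests for a perfect matching. By [7, Theorem 3.1], these tests have uniform circuits of quasi-polynomial size and polylogarithmic depth. They can therefore be done in space polylogarithmic in the size of the graph, which is polynomial space here. □

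## 4 Upper bound on the order of a method

Let $\mathcal C_k$ be the set of $C^k$ costs on the square whose partial derivatives of orders $0$ to $k$ are bounded by $1$ in absolute value.

**Definition 4** A *method of order $q$ on $\mathcal C_k$* is a deterministic algorithm with the following property. It receives $\varepsilon\in(0,1)$ and a cost $c\in\mathcal C_k$ that is piecewise polynomial on rectangles, with rational data of total length $L$. It returns an enclosure of width at most $\varepsilon$ in time $\varepsilon^{-1/q}(L+\log(1/\varepsilon))^{O(1)}$.

Nothing is assumed about how the method works. The definition covers spatial, spectral and adaptive schemes alike.

### 4.1 Simulation of a Boolean formula

**Theorem 2 (Formulas)** *Fix $k$. Let $\Phi$ be a Boolean formula over $\wedge,\vee,\neg$ with $n\ge2$ variables and size at most $S$, where $S\ge n$. Let $p$ be the fraction of assignments that satisfy it. In time $S^{O(1)}$ one can construct a piecewise polynomial $c\in\mathcal C_k$ such that $\mathcal T(c)=0$ if $p=0$, and*

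$$\mathcal T(c)\ge p\,4^{-n}S^{-O(1)}.$$

*Proof* The first part of the proof builds the network and the cost. Put $\ell=\lceil\log_2n\rceil$, $b=2^\ell+2$ and $N=\lceil n/\ell\rceil$.

The digits $1,\dots,b-2$ are called *inner*, and code the blocks of $\ell$ bits. The digits $0$ and $b-1$ both code the zero block. The first $N$ digits of $t\in[0,1)$ thus define an assignment $a(t)$, after superfluous bits are dropped.

Write $\neg\Phi$ with negations on the variables only. Form its series–parallel network, with conjunctions in series and disjunctions in parallel. All intervals are $[0,1)$, all maps are the identity, and all capacities are $1$. The gate of a literal is the set of $t$ for which $a(t)$ makes it true. The source has supply $1$ and the sink has supply $-1$. At the point $t$, the gates allow a path from source to sink exactly when $a(t)$ falsifies $\Phi$.

Each gate depends on one digit, so we can expand using Example 2. We pad with the same constant integer weight, of size $S^{O(1)}$, on every node, and rescale the trace to the unit square.

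Cut every arc at the multiples of $1/b$. This divides the $x$-axis into $S^{O(1)}$ intervals of length at least $S^{-O(1)}$. Over each of them, $\Sigma$ consists of the graphs of two affine functions $y_1$ and $y_2$, which coincide for a padding arc. With $u\in[0,1]$ the relative position of $x$ in its interval, set

$$c_0(x,y)=(u(1-u))^{k+1}(y-y_1(x))^2(y-y_2(x))^2,$$

omitting the last factor for padding arcs.

This function is nonnegative, is of class $C^k$, and vanishes on $\Sigma$. Its derivatives up to order $k$ are $S^{O(1)}$, so dividing it by a number $S^{O(1)}$ gives $c\in\mathcal C_k$. If $p=0$ there is a gated flow, and $\mathcal T(c)=0$ by Propositions 3 and 1.

The second part proves the lower bound when $p>0$. Let $E$ be the set of $t$ whose first $N+1$ digits are inner and for which $a(t)$ satisfies $\Phi$. It is a union of $K_0=p\,2^{\ell(N+1)}$ intervals of length $h=b^{-N-1}$. Since $(b/2^\ell)^{N+1}\le(1+2/n)^{n+1}\le e^3$, we have

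$$K_0h\ge e^{-3}p,\qquad h\ge e^{-3}\,2^{-n}(2n)^{-2}.\tag{7}$$

Let $C$ be the set of points reachable through the gates from the subset $E$ of the source. It is stable and misses the sink. Hence $\operatorname{exc}(\widehat C)=K_0h$.

On each node, $\widehat C$ is obtained from some of the intervals of $E$ by deleting a fixed number, at most $N-1$, of leading digits. So it consists of at most $K_0$ intervals on each node, and the first two digits of each of its points are inner. Proposition 1 gives a $(K,\eta)$-obstruction $(A,B)$ for $\Sigma$, with

$$K\le K_0S^{O(1)},\qquad\eta\ge K_0h\,S^{-O(1)}.$$

Let $x\in A$. The second digit of its tail is inner, so $u\in[1/b,1-1/b]$. Unless $x$ belongs to a padding arc, its two ends lie in different nodes and have inner first digits, so $|y_1(x)-y_2(x)|\ge S^{-O(1)}$. Consequently

$$c(z)\ge S^{-O(1)}\operatorname{dist}(z,\Sigma)^2\qquad\text{on }A\times[0,1].$$

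Proposition 2 now gives

$$\mathcal T(c)\ge S^{-O(1)}\,\frac\eta2\Big(\frac{\eta}{8K}\Big)^2\ge S^{-O(1)}K_0h^3,$$

and (7) concludes the proof. □

### 4.2 The order barrier

The Strong Exponential Time Hypothesis [9] states that for each $\delta>0$ there is a $j$ such that satisfiability of $j$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

We also use a result of Santhanam and Williams [17], which builds on [22]. Suppose that, for some $\delta>0$, a deterministic algorithm distinguishes unsatisfiable formulas from formulas with $p\ge1/2$ in time $2^{(1-\delta)n}S^{O(1)}$. Then some language in NEXP has no polynomial-size formulas. Abboud and Backurs [1] used implications of this kind as barriers to deterministic approximation.

**Corollary 3 (Order barrier)** *Suppose that, for some $k$, there is a method of order $q$ on $\mathcal C_k$.*

*(a) If $q>3$, the Strong Exponential Time Hypothesis is false.*

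*(b) If $q>2$, some language in NEXP has no polynomial-size formulas.*

*Proof* A satisfiable formula has $p\ge2^{-n}$. By Theorem 2, an enclosure of width $8^{-n}S^{-O(1)}$ decides satisfiability, in time $2^{3n/q}S^{O(1)}$. Likewise, an enclosure of width $4^{-n}S^{-O(1)}$ distinguishes $p=0$ from $p\ge1/2$, in time $2^{2n/q}S^{O(1)}$. □

*Remark 2* The obstacle is not a lack of information about $c$: by interpolation, $O(\varepsilon^{-2/k})$ values of $c$ determine $\mathcal T(c)$ to within $\varepsilon$. Note also that the conclusion of (b) is expected to be true. Thus (b) does not rule out orders between $2$ and $3$. It shows that reaching one would settle an open problem in circuit complexity.

## 5 A method of order close to two

This section shows that the order $2$ of Corollary 3(b) can be approached. We use the following result [4]. A minimum-cost flow problem with $m$ arcs and integer data bounded by $W\ge2$ can be solved deterministically in time $m^{1+o(1)}(\log W)^{O(1)}$.

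Optimal dual variables are available within the same bound. They are distances in the residual graph from an added root. These distances can be read from the support of a minimum-cost flow that sends one unit from the root to every node.

**Theorem 3 (Fast enclosures)** *Fix $k\ge2$. For every $c\in\mathcal C_k$, an enclosure of $\mathcal T(c)$ of width $\varepsilon$ can be computed deterministically from $O(\varepsilon^{-2/k})$ values of $c$, each given to $\log_2(1/\varepsilon)+O(1)$ bits, in time $\varepsilon^{-1/2-1/k-o(1)}$. In particular, every order $q<2$ is attained on $\mathcal C_k$ for $k$ large enough.*

*Proof* It suffices to reach width $O(\varepsilon)$, with constants that depend only on $k$. Let $h$ and $r$ be the largest powers of two not exceeding $\varepsilon^{1/2}$ and $\varepsilon^{1/k}$.

**First part: discretization.** Let $\mathcal T_h$ denote the optimal cost when both marginals are uniform on the midpoints of the intervals of length $h$. Spreading each atom of a discrete plan uniformly over its square gives $\mathcal T(c)\le\mathcal T_h(c)+O(h^2)$.

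Conversely, let $u,v$ be optimal discrete potentials, and put

$$\varphi(x)=\min_{y\text{ in the grid}}\big(c(x,y)-v(y)\big),\qquad\psi(y)=\min_{x\in[0,1]}\big(c(x,y)-\varphi(x)\big).$$

Then $\varphi+\psi\le c$ everywhere, and $\varphi\ge u$ and $\psi\ge v$ on the grid. Both functions are $1$-Lipschitz and become concave after subtracting half the square of the variable. Their derivatives therefore have variation at most $4$, and the midpoint rule integrates them with error $O(h^2)$. Thus $\mathcal T(c)\ge\mathcal T_h(c)-O(h^2)$.

Call the dyadic squares of side $r$ *tiles*. On each tile, replace $c$ by a tensor interpolation polynomial $\tilde c$ of degree less than $k$ in each variable. Round its coefficients to dyadic numbers of $O(\log(1/\varepsilon))$ bits. Since $|c-\tilde c|=O(\varepsilon)$, it remains to enclose $\mathcal T_h(\tilde c)$.

**Second part: iteration.** Put $\gamma=\partial_x\partial_y\tilde c$. Let $B$ be a dyadic square in a tile, with side $\ell\ge h$ and centre $(x_B,y_B)$.

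If $\ell=h$, put $w_B=0$. Otherwise let $w_B$ be $\ell^2$ times the sum of the absolute coefficients of $\gamma$, in coordinates that map $B$ onto the unit square. In this second case, equivalence of norms gives

$$\ell^2\max_B|\gamma|\le w_B\le O(\ell^2\max_B|\gamma|).$$

In both cases the separable function

$$l_B(x,y)=\tilde c(x,y_B)+\tilde c(x_B,y)-\tilde c(x_B,y_B)-w_B/2$$

satisfies $l_B\le\tilde c\le l_B+w_B$ at the grid points of $B$.

Suppose that we have potentials $u,v$ with $\Delta=\tilde c-u-v\ge0$ on the grid. Let $V$ be their dual value, the sum of their means. Initially, constants will do.

Starting from the tiles, split $B$ into four whenever

$$2w_B>\min_B(l_B-u-v),$$

where the minimum is over grid points. By separability, this test costs $O(\ell/h)$ operations. Squares of side $h$ are never split.

The final squares define a cost $l\le\tilde c$. On each of them $w_B\le\Delta/2$, so $l-u-v\ge\Delta/2$. Hence

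$$V+\tfrac12\big(\mathcal T_h(\tilde c)-V\big)\le\mathcal T_h(l)\le\mathcal T_h(\tilde c).$$

Optimal potentials for $l$ are feasible for $\tilde c$, and replacing $u,v$ by them at least halves the gap. After $O(\log(1/\varepsilon))$ rounds, $V\le\mathcal T_h(\tilde c)\le V+\varepsilon$.

The problem with cost $l$ is a minimum-cost flow problem. Each final square has one intermediate node, joined to the $2\ell/h$ grid points of its two sides. The costs of these arcs are the two separate parts of $l_B$. All numbers are dyadic with $O(\log(1/\varepsilon))$ bits.

**Third part: size of the flow problems.** We show that, in each round and each tile, the sides of the examined squares add up to $O(r\log^2(1/\varepsilon))$. If $\gamma\equiv0$ on the tile, nothing is split. Otherwise call a square *regular* if $\max|\gamma|\le2\min|\gamma|$ on it. Subsquares of a regular square are regular.

On an irregular square of side $\ell$, one of the two first derivatives $\partial\gamma$ reaches $\max|\gamma|/(4\ell)$ in absolute value. By Markov's inequality for polynomials, $|\partial\gamma|\ge|\gamma|/(8\ell)$ then holds on a fixed fraction of the square.

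For a nonzero polynomial $g$ in one variable of degree at most $k$, the inequality $|g'|\ge|g|/(8\ell)$ can hold only within $8k\ell$ of a complex root. By Fubini's theorem, the set where $|\partial\gamma|\ge|\gamma|/(8\ell)$ has area $O(r\ell)$ in the tile. So there are $O(r/\ell)$ irregular squares of side $\ell$.

A maximal regular square is either the tile or a child of an irregular square. Thus the irregular squares and the maximal regular squares of side at least $h$ have total side $O(r\log(1/\varepsilon))$.

Consider a maximal regular square of side $\ell_0$, on which $\tau\le|\gamma|\le2\tau$. A split subsquare of side $\ell$ contains a grid point where $\Delta<3w_B=O(\tau\ell^2)$. Two such points $(x,y)$ and $(x',y')$ satisfy

$$\int_x^{x'}\!\!\int_y^{y'}\gamma=\Delta(x,y)+\Delta(x',y')-\Delta(x,y')-\Delta(x',y)\le O(\tau\ell^2).$$

Suppose that $\gamma>0$, and that the two subsquares lie $j$ steps apart on a rising diagonal of the array of subsquares. The left side is then at least $\tau(j-1)^2\ell^2$, so $j=O(1)$. If $\gamma<0$, the same holds for falling diagonals. Hence only $O(\ell_0/\ell)$ subsquares of side $\ell$ are split. Summing over $\ell$ and over the maximal regular squares proves the claim.

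There are $r^{-2}$ tiles. Each round therefore uses $O(r^{-1}h^{-1}\log^2(1/\varepsilon))$ operations for the tests, and a flow problem with as many arcs. The time bound follows from [4]. □

## 6 Conclusion

Transportation between two uniform measures on an interval can simulate any Turing machine, with a polynomial cost whose degree does not depend on the input word. Exact evaluation of the optimum is therefore impossible in general, and enclosures in time polynomial in the number of digits would imply P = PSPACE. For sufficiently smooth costs, every order below two is attainable, and no order above three is attainable under the Strong Exponential Time Hypothesis.

Several questions remain. We have not estimated the smallest degree for which Corollaries 1 and 2 hold. The hardness results concern families of costs, and we do not know whether the optimum of a single polynomial cost can be a number that is hard to compute. Finally, the best possible order, between two and three, is still to be determined.
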